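# A Threshold for Cumulativity in Non-Interfering Structured Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Interference requires conclusions to be unaffected by syntactically unrelated information. Cumulativity requires them to be unaffected when one of them is added as a fact. We ask how far the two can be combined for defeasible rules with undercuts over classical propositional logic.

Our first theorem concerns every setting whose arguments and attacks are fixed independently of the theory, which reasons classically from consistent supports, and whose attacks target rule names, rule consequents and possibly conjunctions of consequents. No semantics that selects complete extensions gives such a setting a closed, consistent, non-interfering and cautiously monotone skeptical consequence relation. This holds even if the added formulas consist of a concluded literal and at most one further disjunct.

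Our second theorem shows that the further disjunct is decisive. For every strict partial order of priorities we construct a setting whose grounded consequence relation, on finite theories with consistent facts, satisfies Closure, Consistency, Non-Interference and Crash-Resistance, and is cumulative for all conjunctions of prime implicates of its conclusions. Without priorities it belongs to the class above. On theories built from literals it has the same literal conclusions as grounded last-link ASPIC+.

## 1 Introduction

Borg and Straßer [2] distinguish two ways in which added information can be irrelevant. It may share no atoms with the theory, or it may already be among the conclusions. The corresponding robustness properties are Non-Interference [5] and Cumulativity [12]. They obtain the first from a variable-sharing condition called Pre-Relevance. They obtain the second, for grounded semantics, from Cut together with a condition on attacks. For plain sets of defeasible premises they also get both at once.

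With defeasible rules over classical logic the two conditions pull apart. Classical deducibility satisfies Cut, but it lets two conflicting rules attack every defeasible argument. Deleting inconsistent arguments [18] stops this, but it loses Cut and, as [2] shows with an example of Makinson, Cumulativity as well. Other routes to Non-Interference have been developed [9, 10, 11]. Recently Cramer and Friese [6] obtained the five standard rationality postulates in the presence of undercuts and preferences. Cumulativity is not among those postulates, and has mostly been studied separately [7, 14].

One may hope that a better treatment of inconsistent arguments, or a better semantics, would give both properties. We prove two results about this.

1. In a large class of settings, no treatment of inconsistent arguments and no complete-based semantics gives both, together with Closure and Consistency (Theorem 1). The obstruction already arises from adding a concluded literal weakened by at most one disjunct.
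2. If only prime implicates of the conclusions, and their conjunctions, are added, then all these properties can be had on finite theories. Ordinary grounded semantics suffices, with undercuts and arbitrary strict partial orders of priorities (Theorem 2). The system agrees with standard ones on three familiar fragments (Theorem 3).

So the semantic notion of relevance becomes compatible with the syntactic one once the added clauses have no superfluous disjuncts.

Two older ideas lie behind this. One is Lewis's derivation of explosion from disjunction introduction and disjunctive syllogism [13]: adding a weakened conclusion as a fact supplies the first step, even in a system that forbids explosive arguments. The other is to keep resolution and withhold weakening, as in quasi-classical logic [1]. The view that relevant consequences have no superfluous disjuncts is found in [17].

Section 2 fixes the setting and Section 3 states the properties and the two main theorems. Section 4 discusses existing systems and defines the new one. The proofs are in Section 5, and Section 6 concludes.

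## 2 General Setting

We use classical propositional logic over infinitely many atoms, with consequence relation $\vdash$ and closure operator $\mathrm{Cn}$.

**Definition 1 (Theories).** A *rule* $r$ has the form $\alpha_1,\dots,\alpha_k\Rightarrow\beta$ with $k\ge0$, and carries an atom $n(r)$ as its *name*. The $\alpha_i$ are its *antecedents* and $\mathrm{cons}(r)=\beta$ is its *consequent*. A *theory* is a pair $T=(W,D)$, where $W$ is a finite consistent set of formulas, the *facts*, and $D$ is a finite set of rules with distinct names.

Names may occur in formulas. The *content* of a fact is the fact itself, and the content of a rule is its consequent. Entailment and consistency for sets of facts and rules always refer to their contents. We write $\mathrm{Rules}(\Gamma)$ for the rules in $\Gamma$, and $T+\varphi$ for $(W\cup\{\varphi\},D)$.

**Definition 2 (Settings).** A *setting* is a set of *arguments* with an *attack* relation. Each argument $a$ has a conclusion $\mathrm{Conc}(a)$ and a finite support $\mathrm{Supp}(a)$ of facts and rules. The framework $\mathcal{AF}(T)$ is the restriction of the setting to the arguments with $\mathrm{Supp}(a)\subseteq W\cup D$.

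As in [2], a theory determines which arguments are available, but not what counts as an argument or an attack. We abbreviate $\mathrm{Rules}(\mathrm{Supp}(a))$ to $\mathrm{Rules}(a)$.

**Definition 3 (Classical Settings).** A setting is *classical* if the following holds for arguments and supports whose rules have no antecedents.

- **(S1)** $\mathrm{Supp}(a)\vdash\mathrm{Conc}(a)$.
- **(S2)** If $\Gamma$ is finite and consistent and $\Gamma\vdash\gamma$, some argument with support included in $\Gamma$ concludes $\gamma$.
- **(S3)** Each argument $b$ has a set of *attack points*. It contains $n(r)$ and $\mathrm{cons}(r)$ for all $r\in\mathrm{Rules}(b)$. Any further point is the conjunction of the consequents of two or more of these rules.
- **(S4)** Each formula $\pi$ has a set $\overline{\pi}$ of contraries. All of them entail $\neg\pi$, and one of them, written $-\pi$, is equivalent to $\neg\pi$. An argument $a$ attacks $b$ iff $\mathrm{Conc}(a)\in\overline{\pi}$ for an attack point $\pi$ of $b$.

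Nothing is assumed about which arguments with inconsistent supports exist, or about rules with antecedents.

**Definition 4 (Semantics, [8]).** A set of arguments *defends* $a$ if it attacks every attacker of $a$. It is a *complete extension* if it contains no attack and consists of exactly the arguments it defends. The *grounded extension* is the least complete extension, or equivalently the least set containing all arguments it defends. A *complete-based semantics* selects, for each $T$, an arbitrary set of complete extensions of $\mathcal{AF}(T)$.

Grounded, complete, preferred, stable, semi-stable and ideal semantics are all complete-based.

**Definition 5 (Skeptical Consequence).** A *skeptical consequence relation* assigns to $T$ a set $C(T)$ in one of two ways. Either $C(T)$ consists of the conclusions of the arguments that lie in all selected extensions, or it consists of the formulas concluded by some argument in each selected extension.

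The two readings agree for grounded semantics.

## 3 The Relevance Properties

We take the postulates of [4] in the following form. *Closure* says that $W\subseteq C(T)=\mathrm{Cn}(C(T))$. *Consistency* says that $C(T)$ is classically consistent, which covers both direct and indirect consistency.

### 3.1 Syntactic Relevance

The atoms of a theory include the names of its rules. Unions of theories are taken componentwise.

**Definition 6 (after [5]).** $C$ satisfies *Non-Interference* if
$$\varphi\in C(T_1)\iff\varphi\in C(T_1\cup T_2)$$
whenever $T_2$ shares no atom with $T_1$ or $\varphi$. It satisfies *Crash-Resistance* if there is no $T_1$ such that $C(T_1\cup T_2)=C(T_1)$ for all $T_2$ sharing no atom with $T_1$.

### 3.2 Semantic Relevance

*Cumulativity* requires $C(T+\varphi)=C(T)$ for all $\varphi\in C(T)$. The inclusion $\supseteq$ is *Cautious Monotony*. We consider two restrictions on $\varphi$.

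A *clause* is a finite set of literals without a complementary pair, read as a disjunction. A *prime implicate* of a formula, or of a set of formulas, is an inclusion-minimal clause that it entails.

**Definition 7.** $C$ satisfies

- *Prime Cumulativity* if $C(T+\varphi)=C(T)$ whenever $\varphi$ is equivalent to a conjunction of prime implicates of $C(T)$;
- *Binary Cautious Monotony* if $C(T)\subseteq C(T+\varphi)$ whenever $\varphi$ is a clause with at most two literals, one of which is in $C(T)$.

For closed and consistent $C$, both follow from Cumulativity. Prime Cumulativity covers every concluded literal. It also covers the strongest conclusion about any finite set of atoms, since this is the conjunction of the prime implicates over those atoms. Binary Cautious Monotony involves only clauses that exceed a prime implicate by at most one literal.

**Theorem 1.** *No skeptical consequence relation obtained from a classical setting and a complete-based semantics satisfies Closure, Consistency, Non-Interference and Binary Cautious Monotony.*

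**Theorem 2.** *Let $\prec$ be any strict partial order on rules. The grounded consequence relation of the setting $\mathcal R_\prec$ of Definition 10 satisfies Closure, Consistency, Non-Interference, Crash-Resistance and Prime Cumulativity. If $\prec$ is empty, $\mathcal R_\prec$ is a classical setting.*

**Example 1.** The mechanism behind Theorem 1 can be seen in the rules
$$r_1:\ \Rightarrow p,\qquad r_2:\ \Rightarrow\neg p,\qquad r_3:\ \Rightarrow\neg n(r_2).$$
Without explosive arguments, $r_3$ undercuts $r_2$ and $p$ is concluded. Hence so is $p\vee\neg n(r_3)$. Once this clause is a fact, $r_2$ undercuts $r_3$ by a consistent argument, and grounded semantics loses $p$.

A setting could avoid this example by admitting suitable inconsistent arguments, and a semantics could avoid it by favouring $r_3$. Theorem 1 shows that no combination of such repairs works everywhere.

**Remark 1.** Priorities create a similar obstruction without undercuts. Let $D$ consist of two weak rules $\Rightarrow p$ and $\Rightarrow q$, and two strong rules $s\Rightarrow\neg q$ and $t\Rightarrow\neg p$. Last-link reasoning concludes $p$ and $\neg q$ from the fact $\neg p\vee s$. It concludes $q$ and $\neg p$ from the fact $\neg q\vee t$. Binary Cautious Monotony would carry both verdicts to the theory with both facts. So every consistent consequence relation that gives these verdicts violates it, however that relation is defined.

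## 4 Systems of Structured Argumentation

**Example 2 (ASPIC+ and its restrictions).** Take ASPIC+ [15] without preferences, with the facts as axioms and all classically valid inferences as strict rules. This is a classical setting, whose attack points are the names and consequents of the defeasible rules used. It remains classical when inconsistent arguments are deleted [18]. It also remains classical when strict rules may neither be chained nor be applied to inconsistent sets [9]. Attacks on conjunctions of consequents may be added in each case.

Theorem 1 covers all of these. It also applies to any prioritized formalism that becomes a classical setting when all rules are equally ranked. It makes no claim about unrestricted rebuttal of strict conclusions, about arguments or attacks that depend on the whole theory, or about semantics that are not complete-based.

**Example 3 (Literal theories).** A theory is *literal* if its facts, antecedents and consequents are literals. Such theories are commonly evaluated in ASPIC+ without strict rules, so that arguments are trees of rules over the facts. Under the last-link ordering, a tree $a$ defeats a tree $b$ iff, for some rule $d$ of $b$, either

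- $a$ concludes $\neg n(d)$, or
- $a$ concludes the complement of $\mathrm{cons}(d)$, and $a$ is a fact or has a last rule $e\not\prec d$.

We now extend Example 3 to the full language. A *resolution step* passes from clauses $c\ni p$ and $c'\ni\neg p$ to $(c\setminus\{p\})\cup(c'\setminus\{\neg p\})$, provided this is a clause. A *refutation* is a finite tree of such steps whose root is the empty clause. An *item* is a fact, a rule, or a *hypothesis*, which is an auxiliary object with a formula as its content.

**Definition 8 (Clashes and Grounds).** A finite set of items is a *clash* if there is a refutation, together with a map from its leaves *onto* the set, such that each leaf is a prime implicate of the content of its image. A set $\Delta$ of facts and rules is a *ground* for $\gamma$ if $\Delta$ together with a hypothesis with content $\neg\gamma$ is a clash.

Every member of a clash must be used. Thus $\{p,\neg p\}$ includes no ground for an unrelated atom $q$.

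**Definition 9 (Prevailing).** A set of rules $X$ *prevails in* a set of rules $\rho$ if $\rho\not\subseteq X$ and $e\prec d$ for all $e\in\rho\setminus X$ and $d\in\rho\cap X$.

**Definition 10 (The Setting $\mathcal R_\prec$).** An argument is a triple $(\Gamma,\Delta,\gamma)$, with support $\Gamma$ and conclusion $\gamma$, such that:

- $\Gamma$ is a finite set of facts and rules, and $\Delta\subseteq\Gamma$ is a ground for $\gamma$;
- the rules of $\Gamma$ can be listed so that each antecedent has a ground consisting of facts of $\Gamma$ and earlier rules.

The argument $(\Gamma,\Delta,\gamma)$ attacks $b$ iff, for some $d\in\mathrm{Rules}(b)$, either

- $\gamma=\neg n(d)$ (*undercut*), or
- $\gamma=\neg\mathrm{cons}(d)$ and $\mathrm{Rules}(b)$ does not prevail in $\mathrm{Rules}(\Delta)\cup\{d\}$ (*rebuttal*).

Supports need not be minimal. This lets several strong rules withstand a rebuttal together.

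**Example 4.** Take the fact $\neg p\vee\neg q\vee\neg s$ and rules $r_p,r_q,r_s$ without antecedents for $p,q,s$. Let the only priorities be $r_p\prec r_q$ and $r_p\prec r_s$. The set $\{r_q,r_s\}$ prevails in $\{r_p,r_q,r_s\}$, so $q$, $s$ and $\neg p$ are concluded.

Now add the fact $\neg q\vee\neg n(r_s)$. A comparison by weakest last rule would protect $r_q$ on its own, because its rebuttal uses $r_p$. Then $r_s$ would be undercut and $p$ concluded. But after adding $p$ as a fact, $r_s$ rebuts $r_q$ unaided, and $q$ is lost. Definition 9 avoids this failure by being more cautious: $\{r_q\}$ does not prevail, and $q$ is not concluded in the first place.

Postulates of this kind can be met by drawing no defeasible conclusions. The next theorem shows that $\mathcal R_\prec$ retains ordinary reasoning with reinstatement, undercuts and priorities.

**Theorem 3.** *Let $C$ be the grounded consequence relation of $\mathcal R_\prec$ and let $T=(W,D)$.*

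1. *If $T$ is literal, the literals in $C(T)$ are the grounded conclusions of the system in Example 3.*
2. *If $W\cup D$ is consistent, $C(T)$ is the set of grounded conclusions of ASPIC+ with all classically valid strict rules.*
3. *Suppose no rule has antecedents, no name occurs in a fact or consequent, and $\prec$ is linear on $D$. Then $C(T)$ is generated by the preferred subtheory [3]: start from $W$, go through $D$ from the strongest rule down, and add each consequent that preserves consistency.*

**Remark 2.** In $\mathcal R_\prec$ each fact enters through its own prime implicates. Adding a logically redundant clause as a separate fact can therefore create new arguments, and equivalent *sets* of facts need not have the same conclusions.

## 5 Meta-Theory

### 5.1 The Impossibility Theorem

Fix a classical setting, a complete-based semantics and a skeptical $C$ with the four properties in Theorem 1. We use only two features of $C$. Each member of $C(T)$ has an argument in every selected extension. An argument lying in all selected extensions has its conclusion in $C(T)$.

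We construct two theories with incompatible conclusions, each of which concludes the facts of the other. This contradicts a restricted form of the reciprocity principle of [12].

Let $h_i=x_i\vee y_i$ for $i=1,2$, and take the rules
$$k:\ \Rightarrow c,\qquad u_1:\ \Rightarrow h_1,\qquad u_2:\ \Rightarrow h_2.$$
Let $D'=\{k',u_1',u_2'\}$ be a copy of them over the atoms $P'=\{c',x_1',y_1',x_2',y_2'\}$. All atoms and names are distinct. Let $D$ contain all six rules, and put
$$W=\{\neg c\vee\neg p: p\in P'\}\ \cup\ \{\neg x_1\vee\neg x_2\}\ \cup\ \{\neg y_i\vee\neg n(r): i\in\{1,2\},\ r\in D'\},$$
$$U_0=\emptyset,\qquad U_1=\{\neg y_1,\neg x_2\},\qquad U_2=\{\neg y_2,\neg x_1\},\qquad T_m=(W\cup U_m,D).$$
All facts used in this subsection hold when every atom is false, so all sets of them are consistent.

By (S1) and (S2), each $r\in D$ has an argument $a_r$ with support $\{r\}$ and conclusion $\mathrm{cons}(r)$. Call a set of rules *mixed* if it contains $k$ and a member of $D'$. The consequents of a mixed set are jointly inconsistent with $W$.

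**Lemma 1.** *Let $m\in\{0,1,2\}$.*

1. *If $X\subseteq D$ is not mixed, then $W\cup U_m\cup X\cup\{h_1,h_2,n(u_1),n(u_2),n(k)\}$ is consistent.*
2. *In $\mathcal{AF}(T_m)$, every attacker of $a_{u_i}$ has a mixed set of rules, and every attacker of $a_k$ uses a rule of $D'$.*
3. *If a member of a complete extension $E$ of $\mathcal{AF}(T_m)$ uses the rule $r$, then $E$ contains every argument of $\mathcal{AF}(T_m)$ that uses no rule other than $r$.*

*Proof.* *Ad 1.* Make the names of $D'$ false and the other names true. Among $x_1,y_1,x_2,y_2$ make exactly $x_1,y_2$ true if $m\le1$, and exactly $x_2,y_1$ true if $m=2$. If $k\in X$, make $c$ true and all of $P'$ false. Otherwise make $c$ false and all of $P'$ true.

*Ad 2.* By (S1), (S3) and (S4), the support of an attacker of $a_{u_i}$ entails $\neg h_i$ or $\neg n(u_i)$. By item 1 its rules are mixed. The support of an attacker $b$ of $a_k$ entails $\neg c$ or $\neg n(k)$. By item 1, $\mathrm{Rules}(b)\cup\{k\}$ is mixed.

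*Ad 3.* The attack points of such an argument are among those of the member of $E$. So $E$ defends it. ∎

**Lemma 2.** *If $h_1,h_2\in C(T_m)$, then $c\in C(T_m)$.*

*Proof.* The set $W\cup\{h_1,h_2\}$ entails $y_1\vee y_2$, and hence $\neg n(r)$ for all $r\in D'$. By Closure, every selected extension contains an argument for $-n(r)$ for each $r\in D'$. By Lemma 1(2) it defends $a_k$, and so contains $a_k$. ∎

**Lemma 3.** *There is an $m\in\{0,1,2\}$ with $c\in C(T_m)$.*

*Proof.* Suppose $c\notin C(T_1)$ and $c\notin C(T_2)$. We show that $a_{u_1}$ lies in every complete extension of $\mathcal{AF}(T_0)$. Exchanging the indices 1 and 2 gives the same for $a_{u_2}$, and then Lemma 2 gives $c\in C(T_0)$.

*Step 1: $h_1\in C(T_1)$.* In the theory $(\{\neg y_1\},\{u_1\})$ the argument $a_{u_1}$ has no attacker, by Lemma 1(2). So $h_1$ is concluded there.

Let $W^-$ be $W$ without the clauses containing $x_1$ or $y_1$. Then $(W^-\cup U_1,D)$ is the union of this small theory with one that shares no atom with it. By Non-Interference it concludes $h_1$. Each omitted clause contains one of the facts $\neg y_1,\neg x_2$. Adding these clauses one at a time, Binary Cautious Monotony gives $h_1\in C(T_1)$.

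*Step 2: some complete extension $E$ of $\mathcal{AF}(T_1)$ contains $a_{u_1}$ and uses no rule except $u_1$.* By Step 1 and Lemma 2, $h_2\notin C(T_1)$. So some selected extension $E$ omits $a_{u_2}$. By Lemma 1(3), $E$ does not use $u_2$.

Since $E$ is complete, $a_{u_2}$ has an attacker $b$ that $E$ does not attack. By Lemma 1(2), $b$ uses $k$ and some $r_0\in D'$. If $E$ used $k$, then by (S2) and Lemma 1(3) it would contain an argument from $W\cup\{k\}$ for $-\mathrm{cons}(r_0)$. If $E$ used some $r\in D'$, it would contain an argument from $W\cup\{r\}$ for $-c$. Either argument attacks $b$, so neither case occurs.

Finally, $E$ contains an argument for $h_1$, and the facts alone do not entail $h_1$. So $E$ uses $u_1$, and $a_{u_1}\in E$ by Lemma 1(3).

*Step 3.* Let $z$ attack $a_{u_1}$ in $\mathcal{AF}(T_0)$. Then $z$ also does so in $\mathcal{AF}(T_1)$, so $E$ attacks $z$ at some point $\pi$. By Step 2,
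$$W\cup U_1\cup\{h_1\}\vdash\neg\pi .$$
The premises hold when $x_1$ and all names are true and all other atoms are false. So $\pi$ is not a name. Thus $\pi$ is the conjunction of the consequents of a nonempty set of rules, and by Lemma 1(1) this set is mixed. It follows that $W\vdash\neg\pi$.

By (S2), $z$ is attacked in $\mathcal{AF}(T_0)$ by an argument without rules. Such an argument has no attack points and lies in every complete extension. Hence every complete extension of $\mathcal{AF}(T_0)$ defends $a_{u_1}$. ∎

*Proof of Theorem 1.* Choose $m$ as in Lemma 3 and let $V=W\cup U_m$. By Closure, $C(V,D)$ contains $c$ and $\neg p$ for all $p\in P'$.

The proof of Lemma 3 also applies with primed and unprimed symbols exchanged. This gives a set of facts $V'$, possibly for a different $m$, with $c'\in C(V',D)$.

Every member of $V'$ is a clause with at most two literals, one of which is $\neg p$ for some $p\in P'$. Adding these clauses to $V$ one at a time gives $c\in C(V\cup V',D)$. Adding the members of $V$ to $V'$ in the same way gives $c'\in C(V\cup V',D)$. But $\neg c\vee\neg c'$ is a fact of this theory, which contradicts Closure and Consistency. ∎

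### 5.2 The Grounded Extension of $\mathcal R_\prec$

The first lemma is the clausal form of Quine's consensus theorem [16].

**Lemma 4.** *Every prime implicate of a finite set $F$ of clauses is derivable from $F$ by resolution steps.*

*Proof.* Suppose a clause $c$ includes no derivable clause, and the atom $p$ does not occur in $c$. If both $c\cup\{p\}$ and $c\cup\{\neg p\}$ included derivable clauses, their resolvent would be included in $c$. So $c$ extends to a clause that mentions all atoms of $F$ and still includes no derivable clause. A valuation falsifying this extension satisfies $F$, so $F\nvdash c$.

Thus every entailed clause includes a derivable one. For a prime implicate the two coincide by minimality. ∎

**Lemma 5.**

1. *Every clash is inconsistent, and every ground for $\gamma$ entails $\gamma$.*
2. *Every finite inconsistent set of items includes a clash. Every finite consistent set of facts and rules that entails $\gamma$ includes a ground for $\gamma$.*
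3. *If the contents of two sets of items share no atom, every clash in their union lies in one of them.*

*Proof.* Item 1 is the soundness of resolution.

For item 2, note that each formula is equivalent to the set of its prime implicates. Lemma 4 therefore gives a refutation, and the items it uses form a clash. If a consistent set becomes inconsistent by adding a hypothesis, this clash contains the hypothesis.

For item 3, prime implicates use only atoms of their formula, and the two premises of a resolution step share an atom. By induction, the leaves of each subtree are all mapped into the same one of the two sets. ∎

If $\prec$ is empty, no set prevails in a set that it meets, so every rebuttal succeeds. With Lemma 5, this shows that $\mathcal R_\emptyset$ is classical.

Now fix $T=(W,D)$. For sets of rules $X,A,L\subseteq D$ we use the following notions.

- $X\Vdash\gamma$ means that $W\cup X$ includes a ground for $\gamma$.
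- A *conflict* is the set of rules of a clash included in $W\cup D$. Conflicts are nonempty because $W$ is consistent.
- $X$ is *founded* if it can be listed as $d_1,\dots,d_j$ with $\{d_1,\dots,d_{i-1}\}\Vdash\alpha$ for every antecedent $\alpha$ of $d_i$. Unions of founded sets are founded.
- $\mathrm{Out}(X)$ consists of the rules $e\in D$ such that either $X\Vdash\neg n(e)$, or some conflict $\rho\ni e$ has $\rho\setminus\{e\}\subseteq X$ and $e\prec d$ for all $d\in\rho\setminus\{e\}$.
- $\mathrm{Live}(X)$ is the greatest founded subset of $D\setminus\mathrm{Out}(X)$.
- $A$ is *safe in* $L$ if $A$ is a founded subset of $L$, no $d\in A$ has $L\Vdash\neg n(d)$, and $A$ prevails in every conflict included in $L$.

**Fact 1.**

1. *The conflicts containing $d$ are the sets $\mathrm{Rules}(\Delta)\cup\{d\}$, where $\Delta\subseteq W\cup D$ is a ground for $\neg\mathrm{cons}(d)$. For a given conflict, $\Delta$ can be chosen without $d$.*
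2. *If $X$ and $Y$ prevail in $\rho$, so does $X\cup Y$. Hence every $L$ has a greatest subset that is safe in $L$.*
3. *If $e\in\rho$ is below every other member of $\rho$, no set containing $e$ prevails in $\rho$.*

*Proof.* For item 1, reassign leaves between $d$ and the hypothesis, whose contents are equivalent.

For item 2, the sets $\rho\cap X$ and $\rho\cap Y$ are nested, since otherwise two rules would each be below the other. So $\rho\cap(X\cup Y)$ is one of them. Unions of safe sets are therefore safe, and $\emptyset$ is safe.

For item 3, prevailing would require a member of $\rho$ below $e$. ∎

Define
$$S_0=\emptyset,\qquad L_i=\mathrm{Live}(S_i),\qquad S_{i+1}=\text{the greatest set that is safe in }L_i .$$

**Lemma 6.** *The sets $S_i$ increase. Let $S$ be their final value and $L=\mathrm{Live}(S)$. Then:*

1. *$S$ is the greatest set that is safe in $L$, and $W\cup S$ is consistent;*
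2. *if $S\Vdash\neg n(e)$ or $S\Vdash\neg\mathrm{cons}(e)$, then $e\notin L$.*

*Proof.* We show by induction that $S_i$ is safe in $L_i$. This is clear for $i=0$. If it holds for $i$, then $S_i\subseteq S_{i+1}$ and hence $L_{i+1}\subseteq L_i$.

Being safe in $L_i$, the set $S_{i+1}$ includes no conflict, and $S_{i+1}\Vdash\neg n(d)$ holds for none of its members. So it is disjoint from $\mathrm{Out}(S_{i+1})$. As it is founded, it is included in $L_{i+1}$, and it remains safe in this smaller set.

Since $D$ is finite, the sequence becomes constant. Item 1 follows, using Lemma 5(2) for consistency.

In item 2 the first case is immediate. In the second, Fact 1(1) gives a conflict $\rho\ni e$ with $\rho\subseteq S\cup\{e\}$. If $e\in L$, then $S$ prevails in $\rho$. So $e\notin S$ and $e$ is below every other member of $\rho$. This puts $e$ in $\mathrm{Out}(S)$, contradicting $e\in L$. ∎

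From here on, $C$ is the grounded consequence relation of $\mathcal R_\prec$.

**Lemma 7.** $C(T)=\mathrm{Cn}(W\cup S)$.

*Proof.* Call an argument of $\mathcal{AF}(T)$ an *$X$-argument* if its rules lie in $X$, and a *full* $X$-argument if its support is $W\cup X$. The rules of any argument form a founded set. Conversely, if $X$ is founded, every ground in $W\cup X$ gives a full $X$-argument. For founded $X$ we therefore have:

- **(A)** Every argument with a rule outside $\mathrm{Live}(X)$ is attacked by a full $X$-argument. Indeed, its rules are founded, so one of them is in $\mathrm{Out}(X)$. This yields an undercut or, by Fact 1(1) and (3), a rebuttal.
- **(B)** An $X$-argument $b$ is attacked by no $X$-argument iff $\mathrm{Rules}(b)$ is safe in $X$. This follows from Fact 1(1), since a set prevails in every conflict that it does not meet.

Let $G$ be the grounded extension. Full $S_0$-arguments have no attackers. Suppose $G$ contains all full $S_i$-arguments. By (B), any attacker of a full $S_{i+1}$-argument has a rule outside $L_i$, and by (A), $G$ attacks it. So by induction $G$ contains all full $S$-arguments.

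Conversely, suppose the $S$-arguments defend $b$. By Lemma 6(2) they attack no $L$-argument, so no $L$-argument attacks $b$. In particular no $S$-argument does, and (A) gives $\mathrm{Rules}(b)\subseteq L$. By (B), $\mathrm{Rules}(b)$ is safe in $L$, hence included in $S$. So the set of $S$-arguments contains everything it defends, and it therefore includes $G$.

Thus $C(T)=\{\gamma:S\Vdash\gamma\}$. As $W\cup S$ is consistent, Lemma 5 identifies this set with $\mathrm{Cn}(W\cup S)$. ∎

Closure and Consistency follow.

### 5.3 Syntactic Relevance

**Lemma 8.** *$C$ satisfies Non-Interference and Crash-Resistance.*

*Proof.* Let $T_1=(W_1,D_1)$ and $T_2=(W_2,D_2)$ share no atom, and let $T=T_1\cup T_2$. For $X\subseteq D_1\cup D_2$ write $X^j=X\cap D_j$.

By Lemma 5(3), the conflicts of $T$ are those of $T_1$ together with those of $T_2$. For the same reason, the antecedents, the negated name and the negated consequent of a rule in $D_j$ have the same grounds in $T$ as in $T_j$. Consequently:

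- $X$ is founded in $T$ iff each $X^j$ is founded in $T_j$;
- $\mathrm{Out}(X)^j$ and $\mathrm{Live}(X)^j$ are the sets $\mathrm{Out}(X^j)$ and $\mathrm{Live}(X^j)$ computed in $T_j$;
- $A$ is safe in $X$ iff each $A^j$ is safe in $X^j$ with respect to $T_j$.

Priorities between $D_1$ and $D_2$ play no role, since no conflict meets both. By induction on the stages, $S^j$ is the final set of $T_j$. So
$$C(T)=\mathrm{Cn}(W_1\cup S^1\cup W_2\cup S^2).$$
If $\varphi$ shares no atom with $T_2$, any model of $W_1\cup S^1\cup\{\neg\varphi\}$ can be combined with a model of $W_2\cup S^2$. Hence $\varphi\in C(T)$ iff $\varphi\in C(T_1)$.

For Crash-Resistance, let $p$ be an atom not occurring in $T_1$. By Lemmas 6 and 7, $p\notin C(T_1)$, whereas $p\in C(T_1\cup(\{p\},\emptyset))$. ∎

### 5.4 Semantic Relevance

Keep $T$, $S_i$, $L_i$, $S$ and $L$ as in Section 5.2. Call a clause *derived* if it is obtainable by resolution steps from prime implicates of the contents of members of $W\cup S$.

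**Lemma 9.** *If $\varphi$ is equivalent to a conjunction of derived clauses, then $C(T+\varphi)=C(T)$.*

*Proof.* We mark the notions belonging to $T+\varphi$ with a superscript $+$. Since $W\cup S\vdash\varphi$, it suffices by Lemma 7 to show $S^+=S$.

Grounds, conflicts and founded sets of $T$ remain so in $T+\varphi$. In the other direction, every prime implicate of $\varphi$ is derived, by Lemma 4. In a refutation we may therefore replace each leaf mapped to $\varphi$ by a derivation from $W\cup S$. All other leaves stay in place. This gives:

- **(a)** If $X\Vdash^+\gamma$, then $X\cup S\Vdash\gamma$.
- **(b)** For every conflict $\rho$ of $T+\varphi$ there is a conflict $\rho^*$ of $T$ with $\rho\subseteq\rho^*\subseteq\rho\cup S$.
- **(c)** If $X$ is founded in $T+\varphi$, then $X\cup S$ is founded in $T$. To see this, list $S$ first and use (a).

We also have:

- **(d)** If $X\subseteq S$, then $L\subseteq\mathrm{Live}^+(X)$.

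Indeed, $e\in\mathrm{Out}^+(X)$ implies $X\Vdash^+\neg n(e)$ or $X\Vdash^+\neg\mathrm{cons}(e)$. By (a) and Lemma 6(2), $e\notin L$. As $L$ is founded, (d) follows.

*First, $S^+\subseteq S$.* We use induction. Assume $S_i^+\subseteq S$ and put $A=S^+_{i+1}$. By (d), $S\subseteq L\subseteq L_i^+$.

No $e\in A$ is in $\mathrm{Out}(S)$. For $S\Vdash\neg n(e)$ would give $L_i^+\Vdash^+\neg n(e)$, against the safety of $A$. And a conflict witnessing $e\in\mathrm{Out}(S)$ would lie in $L_i^+$, so $A$ would prevail in it, against Fact 1(3).

The set $S$ is also disjoint from $\mathrm{Out}(S)$. So by (c), $A\cup S$ is a founded subset of $L$ in $T$. Now use that $S$ is safe in $L$, and that $A$ is safe in $L_i^+\supseteq L$ with respect to $T+\varphi$. No $d\in A\cup S$ has $L\Vdash\neg n(d)$, and both $A$ and $S$ prevail in every conflict of $T$ included in $L$. By Fact 1(2), $A\cup S$ is safe in $L$. By Lemma 6(1), $A\subseteq S$.

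*Second, $S\subseteq S^+$.* By the first part and (d), $S\subseteq L^+$. So by (c), $L^+$ is founded in $T$.

Assume inductively that $S_i\subseteq S^+$. Then $\mathrm{Out}(S_i)\subseteq\mathrm{Out}^+(S^+)$, so $L^+$ is disjoint from $\mathrm{Out}(S_i)$. Hence $L^+\subseteq L_i$.

We show that $A=S_{i+1}$ is safe in $L^+$ with respect to $T+\varphi$. It is a founded subset of $L^+$. If $L^+\Vdash^+\neg n(d)$, then $L_i\Vdash\neg n(d)$ by (a), so $d\notin A$.

Let $\rho\subseteq L^+$ be a conflict of $T+\varphi$. The conflict $\rho^*$ from (b) lies in $L^+\subseteq L_i$, so $A$ prevails in $\rho^*$. In particular every member of $\rho\setminus A$ is below every member of $\rho\cap A$. Also $\rho\not\subseteq A$, because $W\cup\{\varphi\}\cup S$ is consistent. So $A$ prevails in $\rho$.

By Lemma 6(1) for $T+\varphi$, $A\subseteq S^+$. ∎

*Proof of Theorem 2.* Closure, Consistency and the claim about empty $\prec$ were shown in Section 5.2. Lemma 8 gives Non-Interference and Crash-Resistance. By Lemmas 7 and 4, every prime implicate of $C(T)$ is derived. So Lemma 9 gives Prime Cumulativity. ∎

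Lemma 9 gives somewhat more than the theorem states. For instance, the consequent of any rule in $S$ can be added as a fact without changing the conclusions.

### 5.5 Agreement with Standard Systems

*Proof of Theorem 3.* *Ad 1 and 2.* In case 1, a refutation from unit clauses has exactly two leaves. So a ground for a literal is a single fact or rule with that content. A conflict is either one rule contradicted by a fact, or two rules with complementary consequents. In case 2, $X\Vdash\gamma$ iff $W\cup X\vdash\gamma$, and there are no conflicts and no rebuttals.

In both cases the rules of an ASPIC+ tree form a founded set. For founded $X$, the trees over $X$ conclude exactly the $\gamma$ with $X\Vdash\gamma$, where in case 1 we restrict to literals. Moreover, each rule of $X$ is the last rule of a tree over $X$.

Statements (A) and (B) in the proof of Lemma 7 then hold with trees and defeat in place of arguments and attack, and with the word "full" omitted. Only two-element conflicts $\{d,e\}$ need checking. For (A), if $e\prec d$, a tree ending in $d$ defeats every tree using $e$. For (B), a tree using $d$ escapes defeat through this conflict iff $e\prec d$ and it does not use $e$. This says exactly that its rules prevail in $\{d,e\}$.

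Since conflicts have at most two members, founded subsets of safe sets are safe. So the induction in Lemma 7 puts all trees over $S$ in the grounded extension, and the converse argument there shows that it contains no others. Their conclusions are the literals in $\mathrm{Cn}(W\cup S)$ in case 1, and all of $\mathrm{Cn}(W\cup S)$ in case 2.

*Ad 3.* Here all sets of rules are founded and no negated name has a ground. Suppose $L\ne S$, and let $d$ be the strongest rule in $L\setminus S$.

Let $\rho\subseteq L$ be a conflict. By Lemma 6 and Fact 1(1), $\rho\not\subseteq S\cup\{d\}$. The members of $\rho$ outside $S\cup\{d\}$ are below $d$ by the choice of $d$. They are below the members of $\rho\cap S$ because $S$ prevails in $\rho$. So $S\cup\{d\}$ is safe in $L$, contradicting Lemma 6(1).

Hence $L=S$, and every rule outside $S$ is in $\mathrm{Out}(S)$. Its consequent is therefore inconsistent with $W$ and the stronger rules of $S$. Since $W\cup S$ is consistent, induction down the order shows that the procedure in item 3 selects exactly $S$. ∎

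## 6 Conclusion

For classical settings with complete-based semantics, Closure, Consistency and Non-Interference are compatible with Cumulativity for prime implicates. They are incompatible with Cautious Monotony as soon as one extra literal is allowed. The positive half holds with undercuts and with any strict partial order of priorities.

Our construction concerns finite propositional theories and grounded semantics. Its proof uses only the properties of clashes in Lemma 5, their invariance under equivalent contents, and the replacement of leaves in Lemma 9. It would be natural to seek clashes with these properties for first-order and modal languages. It also remains to be seen how far the notion of prevailing can be relaxed without losing Prime Cumulativity.

## References

[1] Ph. Besnard and A. Hunter. Quasi-classical logic: Non-trivializable classical reasoning from inconsistent information. *ECSQARU*, 1995.

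[2] A. Borg and C. Straßer. Relevance in structured argumentation. *IJCAI*, 2018. Extended version: arXiv:1809.04861.

[3] G. Brewka. Preferred subtheories: An extended logical framework for default reasoning. *IJCAI*, 1989.

[4] M. Caminada and L. Amgoud. On the evaluation of argumentation formalisms. *Artificial Intelligence* 171, 2007.

[5] M. Caminada, W. Carnielli and P. Dunne. Semi-stable semantics. *Journal of Logic and Computation* 22, 2012.

[6] M. Cramer and T. Friese. Satisfying rationality postulates of structured argumentation through deductive support. Technical report, arXiv:2604.21515, 2026.

[7] K. Čyras and F. Toni. Non-monotonic inference properties for assumption-based argumentation. *TAFA*, 2015.

[8] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

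[9] D. Grooters and H. Prakken. Two aspects of relevance in structured argumentation: Minimality and paraconsistency. *Journal of Artificial Intelligence Research* 56, 2016.

[10] J. Heyninck and C. Straßer. Revisiting unrestricted rebut and preferences in structured argumentation. *IJCAI*, 2017.

[11] J. Heyninck and C. Straßer. Rationality and maximal consistent sets for a fragment of ASPIC+ without undercut. *Argument & Computation* 12, 2021.

[12] S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 1990.

[13] C. I. Lewis and C. H. Langford. *Symbolic Logic*. Century, 1932.

[14] Z. Li, N. Oren and S. Parsons. On the links between argumentation-based reasoning and nonmonotonic reasoning. arXiv:1701.03714, 2017.

[15] S. Modgil and H. Prakken. A general account of argumentation with preferences. *Artificial Intelligence* 195, 2013.

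[16] W. V. Quine. A way to simplify truth functions. *American Mathematical Monthly* 62, 1955.

[17] G. Schurz and P. Weingartner. Verisimilitude defined by relevant consequence-elements. In T. Kuipers (ed.), *What is Closer-to-the-Truth?* Rodopi, 1987.

[18] Y. Wu and M. Podlaszewski. Implementing crash-resistance and non-interference in logic-based argumentation. *Journal of Logic and Computation* 25, 2015.
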